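\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\title{\Large\textbf{A short proof of subgroup recovery and asymptotic normality for fusion learning of longitudinal trajectories}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\Large\textbf{Abstract}}\end{center}
Confidence intervals for the progression curves of latent patient subgroups require a limit theorem that accounts for the estimation of the subgroups. Liu et al.\ (2021) stated such a theorem for concave pairwise fusion of B-spline coefficients. In this article, we show that it is false as stated, and we give a short proof of its conclusion under corrected growth conditions. The proof bounds each penalty term from below by a parabola. Adding these bounds gives one inequality, which shows both when the oracle estimator is a local minimizer and when it is the unique global minimizer. Asymptotic normality then follows from Lyapunov's theorem across subjects. The original moment, mixing, smoothness and eigenvalue conditions are retained. Counterexamples show that none of the added growth conditions can be deleted.

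\section{Introduction}

Patients with Alzheimer's disease decline at different speeds, and the subgroups that share a pattern of decline are not observed. An analyst must estimate the subgroups and their mean curves from the same repeated measurements. The usual justification for inference in this situation is an oracle property: with high probability, the estimator equals the one that would be computed if the memberships were known.

Ma and Huang (2017) and Ma et al.\ (2020) established this property for concave pairwise fusion with cross-sectional data and sub-Gaussian errors. Their argument restricts the criterion to shrinking neighborhoods, projects onto the vectors that are constant within groups, and makes two successive comparisons. It yields a local minimizer. Global results are available for sparse regression (Zhang and Zhang, 2012) and for a penalty on consecutive ordered scalar coefficients (Stokell et al., 2021). For longitudinal data, Zhu and Qu (2018) and Liu et al.\ (2021) applied pairwise fusion to spline coefficients. The latter paper states four theorems, which we call L1--L4. They give the rate of the oracle estimator, the rate of the penalized estimator, recovery of the subgroups and, as the main result, asymptotic normality of the subgroup curves.

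Our aim is a simpler proof of this main result. \emph{It cannot be proved under exactly its printed hypotheses, because L2--L4 are false under them.} We therefore prove L1 as stated, and we prove the conclusions of L2--L4 after the following corrections. The tuning parameter is bounded from below. The undersmoothing condition refers to the number of observations in a subgroup, rather than in a subject. No subject dominates its subgroup. For the global minimizer, the range of the tuning parameter is narrowed when subjects greatly outnumber visits. We give a counterexample for each correction.

The simplification comes from Proposition \ref{prop}, a deterministic inequality valid on the whole parameter space. It needs no preliminary rate for the penalized estimator, no projection step and no separate selection argument, so L2 is no longer a step toward L3 and L4. Two of its ingredients are known. The rewriting of the score as a sum over pairs is used by Ma and Huang (2017), and it underlies recovery results for convex clustering (Panahi et al., 2017; Sun et al., 2021). The lower bound $\lambda x-x^2/(2\tau)$ for the penalty is also standard (Zhang, 2010; Loh and Wainwright, 2015). What we add is to let the vertex of this parabola depend on the pair, which treats pairs within and between subgroups at once. The probabilistic steps use classical tools, and no result of Liu et al.\ (2021) is assumed.

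Sections \ref{sec:model} and \ref{sec:est} set out the model and the estimator. The theorems appear in Section \ref{sec:theory} and the counterexamples in Section \ref{sec:ex}. Section \ref{sec:disc} discusses the scope of the results. The theorems are proved in the Supplementary Material.

\section{Model}\label{sec:model}

Subject $i$ is observed at times $t_{ij}$ in a compact interval $\mathbb T$, with responses
\begin{equation}
Y_{ij}=\beta_i(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i .
\end{equation}
There is an unknown partition $\G=(\G_1,\dots,\G_K)$ of the subjects such that $\beta_i=\alpha_k$ for $i\in\G_k$. The number $K$ and the distinct curves $\alpha_1,\dots,\alpha_K$ are fixed. Write $Y_i$ and $\varepsilon_i$ for the response and error vectors of subject $i$, and $\T$ for the collection of all observation times.

Assumptions on the errors are understood conditionally on $\T$. The vectors $\varepsilon_i$ are independent, with mean zero and covariance matrices $\Sigma_i$. Liu et al.\ (2021) display only zero correlation between subjects in their model, but they use independence in proving L4, so we state it explicitly.

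\section{Estimation}\label{sec:est}

Let $B_1^*,\dots,B_S^*$ be the B-splines of order $r$ with $J\ge1$ interior knots, normalized to sum to one, where $S=J+r$. We use the scaling $B(t)=S^{1/2}(B_1^*(t),\dots,B_S^*(t))^T$ adopted in the proofs of Liu et al.\ (2021). Let $X_i$ have rows $B(t_{ij})^T$, and let $V_i$ be a working covariance matrix that is nonrandom given $\T$. The fusion estimator $\hat\gamma$ minimizes
\begin{equation}\label{Q}
Q(\gamma)=\frac12\sum_{i=1}^n(Y_i-X_i\gamma_i)^TV_i^{-1}(Y_i-X_i\gamma_i)+\sum_{i<j}p(\|\gamma_i-\gamma_j\|).
\end{equation}
Here $p$ is the minimax concave penalty of Zhang (2010), with a nonrandom tuning parameter $\lambda>0$ and a fixed $\tau>1$:
\begin{equation}\label{mcp}
p(x)=\lambda\int_0^x\Big(1-\frac{y}{\tau\lambda}\Big)_+dy=\frac{\tau\lambda^2}{2}\Big\{1-\Big(1-\frac{x}{\tau\lambda}\Big)_+^2\Big\}.
\end{equation}
The fitted curves are $\hat\beta_i=B^T\hat\gamma_i$. Subjects with equal coefficients form the blocks of the estimated partition $\hat\G$. When $\hat\G=\G$, we denote the fitted curve of $\G_k$ by $\hat\alpha_k$.

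Put $H_i=X_i^TV_i^{-1}X_i$ and $H_{(k)}=\sum_{i\in\G_k}H_i$. The oracle estimator is given by
\begin{equation}
\hat\theta_k=H_{(k)}^{-1}\sum_{i\in\G_k}X_i^TV_i^{-1}Y_i,\qquad
\hat\gamma_i^{or}=\hat\theta_k\ \ (i\in\G_k),\qquad \hat\alpha_k^{or}=B^T\hat\theta_k .
\end{equation}
The conditional variance of $\hat\alpha_k^{or}(t)$ is
\begin{equation}\label{var}
\sigma_k^2(t)=B(t)^TH_{(k)}^{-1}\Big(\sum_{i\in\G_k}X_i^TV_i^{-1}\Sigma_iV_i^{-1}X_i\Big)H_{(k)}^{-1}B(t).
\end{equation}
The sandwich matrix used in L4 is $\Omega(t)=\mathrm{diag}\{\sigma_1^2(t),\dots,\sigma_K^2(t)\}$.

\section{Theoretical properties}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|g\|_2$ for the $L_2(\mathbb T)$ norm of a function. The relevant sample sizes are
\[
n_k=|\G_k|,\qquad N_k=\sum_{i\in\G_k}m_i,\qquad N_0=\min_kN_k,\qquad m=\min_im_i,\qquad \bar m_k=\max_{i\in\G_k}m_i .
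\]
Let $\alpha=(\alpha_1,\dots,\alpha_K)^T$, and define $\hat\alpha$ likewise. Let $b=\min_{k\ne k'}\|\alpha_k-\alpha_{k'}\|_2$; if $K=1$, let $b$ be any fixed positive number. The letters $c$ and $C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\subsection{Asymptotic properties}

\noindent\textbf{Definition.} The strong mixing coefficient of two $\sigma$-fields is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A$ in the first and $A'$ in the second.

\medskip
\noindent\textbf{Regularity conditions:}
\begin{enumerate}
\item[(C1)] The times are independent draws from a density $f$ on $\mathbb T$ with $0<\inf f\le\sup f<\infty$.
\item[(C2)] $E(\varepsilon_{ij}^4\mid\T)\le C$. For some $a>2$ and all $i,j$ and $s\ge1$, the strong mixing coefficient of $\sigma(\varepsilon_{il}:l\le j)$ and $\sigma(\varepsilon_{il}:l\ge j+s)$ is at most $Cs^{-a}$.
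\item[(C3)] Each $\alpha_k$ has $r$ continuous derivatives.
\item[(C4)] The ratio of the longest to the shortest knot interval is bounded.
\item[(C5)] All eigenvalues of the $\Sigma_i$ and the $V_i$ belong to a fixed interval $[C_1,C_2]\subset(0,\infty)$.
\end{enumerate}

These are the five conditions of Liu et al.\ (2021). Their requirement that $a>(2+\kappa_0)/(1-\kappa_0)$ for some $\kappa_0\in(0,1)$ is equivalent to $a>2$. Under (C4), there are constants $\kappa_1,\kappa_2>0$ such that
\begin{equation}\label{riesz}
\kappa_1\|\theta\|\le\|B^T\theta\|_2\le\kappa_2\|\theta\|\qquad\text{for all }\theta\in\mathbb R^S
\end{equation}
(DeVore and Lorentz, 1993, Chapter 5, Theorem 4.2). Set $c_1=\kappa_1^2\inf f/(2C_2)$ and $c_2=2\kappa_2^2\sup f/C_1$, and fix $0<C_0<1/\kappa_2$. Our first theorem is L1.

\begin{theorem}\label{th1}
Assume (C1)--(C5), and let $J=O(N_0^\varsigma)$ for some $0<\varsigma<1$. Then, as $N_0\to\infty$,
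\[
\sum_{k=1}^K\|\hat\alpha_k^{or}-\alpha_k\|_2^2=O_p(J/N_0+J^{-2r}).
\]
\end{theorem}

In L2--L4, the only restriction on $\lambda$ is an upper bound $\tau\lambda\le Cb$, where the proof takes $C$ from the norm equivalence (\ref{riesz}). However, subjects are fused only if the penalty outweighs their noise. Fix $q$ with $2<q<4a/(a+2)$, and measure the noise in subgroup $k$ by
\[
\psi_k=n_k^{1/q}\big\{(\bar m_kJ)^{1/2}+\bar m_kJ^{-r}\big\}.
\]
\begin{enumerate}
\item[(C6)] As $m\to\infty$, we have $J\to\infty$ and $J=O(m^\varsigma)$ for some $0<\varsigma<1$. For some nonrandom sequence $\omega\ge1$,
\[
\omega\tau\lambda\le C_0b\qquad\text{and}\qquad\max_{k:\,n_k\ge2}\ \frac{\omega\psi_k}{n_k\lambda}\to0 .
\]
\end{enumerate}
An empty maximum is zero. The weakest version of (C6) has $\omega=1$; larger values are needed only for global optimality.

\begin{theorem}\label{th2}
Assume (C1)--(C6). With probability tending to one,
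\begin{enumerate}
\item[(i)] $\hat\gamma^{or}$ is a strict local minimizer of $Q$;
\item[(ii)] if also $n\le c_1\omega^2m$, then $\hat\gamma^{or}$ is the unique global minimizer of $Q$.
\end{enumerate}
The minimizer in either part satisfies $P(\hat\G=\G)\to1$ and $\max_i\|\hat\beta_i-\beta_i\|_2^2=O_p(J/N_0+J^{-2r})$.
\end{theorem}

This gives the conclusion of L3, and it improves the rate $J/m+J^{-2r}$ claimed in L2. We include both parts because Liu et al.\ (2021) define their estimator as a global minimizer, while their proof concerns a local one. The main result is the corrected form of L4.

\begin{theorem}\label{th3}
Assume (C1)--(C6), and let $\hat\gamma$ be the minimizer in either part of Theorem \ref{th2}. Suppose that $\bar m_k/N_k\to0$ for every $k$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $\max_kN_k=o(J^{2r})$;
\item[(b)] $\max_kN_k=o(J^{2r+1})$, and there is a fixed $d$ such that $(V_i^{-1})_{jj'}=0$ for $|j-j'|>d$ when each subject's observations are listed in time order.
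\end{enumerate}
Then, for every $t\in\mathbb T$,
\[
\Omega(t)^{-1/2}\{\hat\alpha(t)-\alpha(t)\}\xrightarrow{d}N(0,I_K).
\]
\end{theorem}

L4 assumes $m=o(J^{2r+1})$ in place of (a) or (b). This is not enough, because the variance has order $J/N_k$, not $J/m$. Case (a) allows every working covariance satisfying (C5). Case (b) includes working independence and the AR(1) structure.

The conditions are compatible. Take quadratic splines ($r=3$), equal group sizes, $m_i=m$ and a small constant $\lambda$. Then $J\asymp m^{1/2}$ and $n\asymp m^{3/2}$ satisfy (a) and (C6), with $\omega=1$, for every $a>2$. Under geometric mixing, $J\asymp m^{2/5}$ and $n\asymp m$ also meet the condition for global optimality, with $q=7/2$ and a large constant $\omega$.

\section{Counterexamples}\label{sec:ex}

All examples have two subgroups of equal size, $\alpha_2=\alpha_1+1$, $m_i=m$, uniform times on $[0,1]$ and equally spaced knots. Unless stated otherwise, $\alpha_1=0$, $V_i=I$, the errors are independent $N(0,1)$, and $\lambda$ is a small positive constant. We always take $m^{1/(2r+1)}=o(J)$ and $J=O(m^\varsigma)$ with $\varsigma<1$. Thus the printed hypotheses of L2--L4 hold.

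\subsection{Too Little Fusion Example}

Let $\bar\gamma_i=H_i^{-1}X_i^TV_i^{-1}Y_i$. The penalty in (\ref{Q}) is $(n-1)\lambda$-Lipschitz in $\gamma_i$, so every local minimizer satisfies
\[
\|H_i(\hat\gamma_i-\bar\gamma_i)\|\le(n-1)\lambda .
\]
Let subjects 1 and 2 belong to $\G_1$. By Lemma \ref{gram}, with probability tending to one the eigenvalues of $H_1$ and $H_2$ lie in $[c_1m,c_2m]$. Then $\hat\gamma_1=\hat\gamma_2$ forces $\|\bar\gamma_1-\bar\gamma_2\|\le2n\lambda/(c_1m)$. Given $\T$, however, $\bar\gamma_1-\bar\gamma_2\sim N(0,H_1^{-1}+H_2^{-1})$, so its squared norm is at least $2/(c_2m)$ times a $\chi^2_S$ variable.

Hence, if $n\lambda=o\{(mJ)^{1/2}\}$, the probability that any local minimizer recovers $\G$ tends to zero. For $n=4$, L3 fails for \emph{every} bounded sequence $\lambda$, and the subgroup curves in L4 are not even defined.

\subsection{Too Much Fusion Example}

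Let $n=2m^2$, so that (C6) holds with $\omega=1$. Let $\hat\gamma$ be a global minimizer, with any ties broken after a random relabeling of the subjects. Its total penalty is at most $Q(0)$, and $EQ(0)=3nm/4$. There are $n^2/4$ pairs with $i\in\G_1$ and $j\in\G_2$, so by symmetry each satisfies $Ep(\|\hat\gamma_i-\hat\gamma_j\|)\le3m/n$. It follows that $\|\hat\gamma_i-\hat\gamma_j\|=O_p(1/m)$ and
\[
\sup_t|\hat\beta_i(t)-\hat\beta_j(t)|=O_p(J^{1/2}/m)=o_p(1),
\]
although $\beta_j-\beta_i=1$. Thus L2 and L4 fail for the global minimizer, and the extra condition in Theorem \ref{th2}(ii) cannot be deleted.

\subsection{Bias Example}

Take $r=1$, so that the splines are constant on $S$ bins. Let $\nu_i$ be the number of times of subject $i$ in the first bin, and let $x_i$ be their indicator vector divided by $\nu_i^{1/2}$. Let $z_i$ be a unit vector, determined by $\T$, that vanishes on the first bin and is orthogonal to the columns of $X_i$. For $\eta\in\{0,1/2\}$, put
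\[
V_i=I-\eta(x_iz_i^T+z_ix_i^T),
\]
with $V_i=I$ if either vector is undefined. This is a correlation matrix with eigenvalues in $[1/2,3/2]$. It fixes all columns of $X_i$ after the first, and $V_i^{-1}x_i=(x_i+\eta z_i)/(1-\eta^2)$. With $\nu=\sum_{i\in\G_1}\nu_i$, we obtain
\begin{equation}\label{explicit}
\hat\alpha_1^{or}(0)=\nu^{-1}\sum_{i\in\G_1}\nu_i^{1/2}(x_i+\eta z_i)^TY_i,\qquad\sigma_1^2(0)=(1+\eta^2)/\nu .
\end{equation}

Now let $\alpha_1(t)=t$. Outside the first bin, take $z_i$ to be a positive multiple of the deviations of the subject's times from their bin means. If $n$ is polynomial in $m$, binomial tail bounds show that, with probability tending to one, every quarter of every bin contains between $m/(8S)$ and $m/(2S)$ times of every subject. Then $\nu_i\asymp m/J$, the mean time in the first bin is at least $c/J$, and $\sum_jz_{ij}t_{ij}\ge cm^{1/2}/J$. By (\ref{explicit}),
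\[
\frac{E\{\hat\alpha_1^{or}(0)\mid\T\}-\alpha_1(0)}{\sigma_1(0)}\ge c\big\{(N_1/J^3)^{1/2}+\eta(N_1/J^2)^{1/2}\big\}.
\]

For $\eta=0$, take $n_1=m$ and $J\asymp m^{2/5}$. Theorem \ref{th2}(ii) applies with $q=7/2$, yet the standardized bias diverges. So L4 can fail even when the global minimizer recovers the subgroups.

For $\eta=1/2$, take $n_1\asymp m^{3/2}$ and $J\asymp m^{9/10}$. Then (C6) holds with $q=3$ and $\omega=1$, and $N_1=o(J^3)$, but the standardized bias again diverges. So the exponent $2r$ in (a) cannot be replaced by $2r+1$.

\subsection{Dominant Subject Example}

Use the preceding $V_i$ with $r=1$, $\eta=1/2$, $n=2$, $\alpha_1=0$ and $J\asymp m^{3/4}$. Let $z_i$ have entries $2^{-1/2}$ and $-2^{-1/2}$ at two observations in the second bin, and let the errors be independent symmetric signs. Both (a) and the conditions of Theorem \ref{th2}(ii) hold. By (\ref{explicit}), $\hat\alpha_1(0)/\sigma_1(0)$ converges in distribution to
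\[
(1+\eta^2)^{-1/2}\{Z+2^{-1/2}\eta(\xi_1-\xi_2)\},
\]
where $Z\sim N(0,1)$ and the signs $\xi_1,\xi_2$ are independent. This limit has a nonzero fourth cumulant. Hence the condition $\bar m_k/N_k\to0$ cannot be deleted.

\section{Conclusions and discussions}\label{sec:disc}

One inequality identifies the fusion estimator with the oracle estimator, locally or globally. The limit theorem then concerns only a weighted sum over independent subjects. The counterexamples show that each added growth condition serves a purpose, but we do not claim that the conditions are necessary in every model. In particular, the factor $n_k^{1/q}$ in (C6) comes from bounding a maximum with few moments, and it is not optimal for light-tailed errors. The deterministic score condition behind Theorem \ref{th2}(i) is sharp up to a factor of two, as noted after Proposition \ref{prop}. Data-driven choices of $\lambda$ and $V_i$ are not treated here.

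\section*{Supplementary Material}
\setcounter{equation}{0}\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We first treat the optimization problem, then prove two probabilistic lemmas, and finally prove Theorems \ref{th1}--\ref{th3}.

\subsection{Optimality of the oracle estimator}

Suppose that the $H_{(k)}$ are invertible. For $i\in\G_k$, define the score $g_i=X_i^TV_i^{-1}(Y_i-X_i\hat\theta_k)$.

\begin{proposition}\label{prop}
Suppose that, for some $\omega\ge1$,
\begin{equation}\label{cond}
\|\hat\theta_k-\hat\theta_{k'}\|>\omega\tau\lambda\quad(k\ne k'),\qquad\|g_i-g_j\|<n_k\lambda/\omega\quad(i,j\in\G_k,\ 1\le k\le K).
\end{equation}
Then $\hat\gamma^{or}$ is a strict local minimizer of $Q$. If, in addition, all eigenvalues of all the $H_i$ exceed $n/(\tau\omega^2)$, it is the unique global minimizer.
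\end{proposition}

\begin{proof}
For $D\ge\tau\lambda$ and $x\ge0$, we have $\{1-x/(\tau\lambda)\}_+\le|1-x/D|$. By (\ref{mcp}),
\begin{equation}\label{parabola}
p(x)\ge\frac{\tau\lambda^2}{2}\Big\{1-\Big(1-\frac xD\Big)^2\Big\}.
\end{equation}
Move from $\hat\gamma^{or}$ to $\hat\gamma^{or}+u$, and put $d_{ij}=\|u_i-u_j\|$.

For a pair in the same subgroup, the penalty starts at zero. By (\ref{parabola}) with $D=\omega\tau\lambda$, its change is at least $\lambda d_{ij}/\omega-d_{ij}^2/(2\tau\omega^2)$.

For a pair in subgroups $k\ne k'$, the penalty starts at $\tau\lambda^2/2$. Take $D=\|\hat\theta_k-\hat\theta_{k'}\|>\omega\tau\lambda$. The new distance $x$ satisfies $|x-D|\le d_{ij}$, so the change is at least $-d_{ij}^2/(2\tau\omega^2)$.

The quadratic loss changes by $\frac12\sum_iu_i^TH_iu_i-\sum_ig_i^Tu_i$. The normal equations give $\sum_{i\in\G_k}g_i=0$, and hence
\[
\sum_{i\in\G_k}g_i^Tu_i=\frac1{n_k}\sum_{i<j\text{ in }\G_k}(g_i-g_j)^T(u_i-u_j).
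\]
Adding these contributions yields
\begin{equation}\label{master}
\begin{split}
Q(\hat\gamma^{or}+u)-Q(\hat\gamma^{or})\ge{}&\frac12\sum_iu_i^TH_iu_i-\frac1{2\tau\omega^2}\sum_{i<j}d_{ij}^2\\
&+\sum_k\sum_{i<j\text{ in }\G_k}\Big(\frac\lambda\omega-\frac{\|g_i-g_j\|}{n_k}\Big)d_{ij}.
\end{split}
\end{equation}
The coefficients in the second line are positive by (\ref{cond}). Since $\sum_{i<j}d_{ij}^2\le n\sum_i\|u_i\|^2$, the global assertion follows.

For small $u$, distances between subgroups remain above $\tau\lambda$. Their penalties do not change, so those pairs can be omitted from (\ref{master}). For every remaining pair with $d_{ij}>0$, the linear term exceeds the quadratic term when $u$ is small. Thus $Q$ strictly increases unless $u$ is constant on each subgroup. If $u\ne0$ is constant on each subgroup, then $\sum_iu_i^TH_iu_i>0$, because the $H_{(k)}$ are positive definite.
\end{proof}

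Conversely, suppose that the oracle coefficients are separated by more than $\tau\lambda$ and that $\hat\gamma^{or}$ is a local minimizer. Varying $\gamma_i$ alone gives $\|g_i\|\le(n_k-1)\lambda$, so $\|g_i-g_j\|<2n_k\lambda$ is necessary.

\subsection{Eigenvalue and moment bounds}

Write $|\xi|_q=\{E(|\xi|^q\mid\T)\}^{1/q}$. Besides (\ref{riesz}) and Lyapunov's central limit theorem, we use the following published facts.
\begin{enumerate}
\item[(F1)] The B-splines are nonnegative, and on the $s$th knot interval only $B_s^*,\dots,B_{s+r-1}^*$ can be nonzero. Hence $S/r\le\|B(t)\|^2\le S$. Under (C3) and (C4), there is $\theta_k^*$ with $\sup_t|\alpha_k(t)-B(t)^T\theta_k^*|\le CJ^{-r}$ (de Boor, 2001, Chapters IX and XII).
\item[(F2)] Consider a sum of independent positive semidefinite $S\times S$ matrices, each of norm at most $R$, whose expectation has eigenvalues in $[\mu_1,\mu_2]$. The sum has eigenvalues in $[\mu_1/2,2\mu_2]$ with probability at least $1-2Se^{-\mu_1/(8R)}$ (Tropp, 2012, Theorem 1.1).
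\item[(F3)] If $\xi$ is centered and the strong mixing coefficient of $\sigma(\xi)$ and $\mathcal F$ is at most $\delta$, then $|E(\xi\mid\mathcal F)|_q\le6\delta^{1/q-1/4}|\xi|_4$ for $2\le q\le4$ (McLeish, 1975, Lemma 2.1).
\item[(F4)] Martingale differences satisfy $|\sum_jD_j|_q\le C_q(\sum_j|D_j|_q^2)^{1/2}$ for $q\ge2$, by the inequalities of Burkholder (1973) and Minkowski.
\end{enumerate}
We apply (F3) and (F4) under the conditional law given $\T$.

\begin{lemma}\label{gram}
Assume (C1), (C4) and (C5). For a nonrandom set $I$ of subjects with $N$ observations in total, the eigenvalues of $\sum_{i\in I}H_i$ lie in $[c_1N,c_2N]$ with probability at least $1-2Se^{-cN/S}$. If $J=O(m^\varsigma)$ with $\varsigma<1$, then $L_i=\|H_i\|/m_i$ satisfies $\max_iEL_i^4=O(1)$.
\end{lemma}

\begin{proof}
Each matrix $B(t_{ij})B(t_{ij})^T$ has norm at most $S$. By (\ref{riesz}), its expectation has eigenvalues between $\kappa_1^2\inf f$ and $\kappa_2^2\sup f$. The first claim follows from (F2) and $C_2^{-1}X_i^TX_i\preceq H_i\preceq C_1^{-1}X_i^TX_i$. Since $L_i\le S/C_1$ always, we also get $EL_i^4\le c_2^4+CS^5e^{-cm/S}=O(1)$.
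\end{proof}

The next lemma is a weighted version of a moment bound of Yokoyama (1980). We prove it by the martingale decomposition method of McLeish (1975).

\begin{lemma}\label{moment}
Under (C2), $|w^T\varepsilon_i|_q\le C\|w\|$ for every $i$ and every vector $w$ determined by $\T$.
\end{lemma}

\begin{proof}
Let $E_j$ denote expectation given $\T,\varepsilon_{i1},\dots,\varepsilon_{ij}$, or given $\T$ alone if $j\le0$. By telescoping,
\[
\varepsilon_{ij}=\sum_{s=1,2,4,\dots}D_{j,s},\qquad D_{j,s}=E_{j-s+1}\varepsilon_{ij}-E_{j-2s+1}\varepsilon_{ij}.
\]
We have $|D_{j,s}|_q\le Cs^{-a(1/q-1/4)}$, by the moment bound for $s=1$ and by (F3) for $s\ge2$. For fixed $s$, the $D_{j,s}$ are martingale differences as $j$ runs through a residue class modulo $s$. Apply (F4) to each class, and then the Cauchy--Schwarz inequality to the sum over the $s$ classes. This gives
\[
\Big|\sum_jw_jD_{j,s}\Big|_q\le Cs^{1/2-a(1/q-1/4)}\|w\|.
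\]
The exponent is negative because $q<4a/(a+2)$, so these bounds are summable over $s=1,2,4,\dots$.
\end{proof}

\subsection{Proof of the Theorems}

When working with a fixed subgroup $k$, put $\rho_i=(\alpha_k(t_{ij})-B(t_{ij})^T\theta_k^*)_{j\le m_i}$. Let $X$, $\varepsilon$ and $\rho$ stack the $X_i$, $\varepsilon_i$ and $\rho_i$ over $i\in\G_k$. Let $V$ be the corresponding block diagonal working covariance, and write $H=H_{(k)}$. By Lemma \ref{gram}, we may restrict attention to the event that every $H_{(k)}$ has eigenvalues in $[c_1N_k,c_2N_k]$. This event depends only on $\T$, and its probability tends to one.

\begin{proof}[Proof of Theorem \ref{th1}]
We have $\hat\theta_k-\theta_k^*=A(\varepsilon+\rho)$ with $A=H^{-1}X^TV^{-1}$. Since $AVA^T=H^{-1}$, (C5) gives $\|A\|^2\le C/N_k$. The matrix $A$ has $S$ rows, so $E(\|A\varepsilon\|^2\mid\T)\le CS/N_k$. Also $\|A\rho\|^2\le CJ^{-2r}$ by (F1). Therefore
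\begin{equation}\label{rate}
\|\hat\theta_k-\theta_k^*\|^2=O_p(J/N_k+J^{-2r}).
\end{equation}
The theorem follows from (\ref{riesz}) and (F1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We check (\ref{cond}). By (\ref{riesz}) and Theorem \ref{th1}, $\|\hat\theta_k-\hat\theta_{k'}\|\ge b/\kappa_2-o_p(1)$ for $k\ne k'$. With probability tending to one, this exceeds $C_0b\ge\omega\tau\lambda$.

Next, $g_i=X_i^TV_i^{-1}(\varepsilon_i+\rho_i)-H_i(\hat\theta_k-\theta_k^*)$ and $\|X_i^TV_i^{-1}\|^2\le m_iL_i/C_1$. Hence
\[
\|g_i\|\le\|X_i^TV_i^{-1}\varepsilon_i\|+C\bar m_k(1+L_i)\big(J^{-r}+\|\hat\theta_k-\theta_k^*\|\big).
\]
Apply Lemma \ref{moment} to each column of $V_i^{-1}X_i$, and use Minkowski's inequality with exponent $q/2$:
\[
\big|\,\|X_i^TV_i^{-1}\varepsilon_i\|\,\big|_q^2\le C\,\mathrm{tr}(X_i^TV_i^{-2}X_i)\le Cm_iS .
\]
By Markov's inequality, the maximum of $n_k$ variables with uniformly bounded $q$th moments is $O_p(n_k^{1/q})$. We apply this to $\|X_i^TV_i^{-1}\varepsilon_i\|/(\bar m_kJ)^{1/2}$ and to $1+L_i$. Together with (\ref{rate}) and $\bar m_k\le N_k$, it gives $\max_{i\in\G_k}\|g_i\|=O_p(\psi_k)$. By (C6), this is $o_p(n_k\lambda/\omega)$ when $n_k\ge2$; when $n_k=1$ there is nothing to check. Proposition \ref{prop} now proves (i).

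For (ii), we first show that $n=O(m^2)$. If $n>K$, the largest subgroup has $n_k\ge\max(2,n/K)$. For large $m$, (C6) gives
\[
n_k^{1/q}m^{1/2}\le\psi_k\le n_k\lambda/\omega\le Cn/\omega^2\le Cm,
\]
and the claim follows since $q<4$. By Lemma \ref{gram} and a union bound, with probability tending to one all eigenvalues of all the $H_i$ are at least $c_1m\ge n/\omega^2>n/(\tau\omega^2)$. Proposition \ref{prop} proves (ii). The last assertion follows from the separation of the $\hat\theta_k$ and Theorem \ref{th1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
By Theorem \ref{th2}, it suffices to treat the oracle estimator. Fix $k$ and $t$. Put $v=H^{-1}B(t)$ and $w=V^{-1}Xv$, with blocks $w_i=V_i^{-1}X_iv$. Let $\|\cdot\|_1$ denote the sum of the absolute entries of a vector. Since $w^TX=B(t)^T$, (F1) gives
\begin{equation}\label{decomp}
\hat\alpha_k^{or}(t)-\alpha_k(t)=\sum_{i\in\G_k}w_i^T\varepsilon_i+R_k,\qquad|R_k|\le CJ^{-r}(1+\|w\|_1).
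\end{equation}
The sum has conditional variance $\sigma_k^2=\sigma_k^2(t)$. By (C5), $w_i^T\Sigma_iw_i\asymp\|w_i\|^2\asymp v^TH_iv$. Thus
\begin{equation}\label{size}
\sigma_k^2\asymp\|w\|^2\asymp N_k\|v\|^2\asymp J/N_k,\qquad\|w_i\|^2/\sigma_k^2\le Cm_iL_i/N_k .
\end{equation}
By Lemmas \ref{moment} and \ref{gram}, the Lyapunov ratio satisfies
\[
\sigma_k^{-q}\sum_{i\in\G_k}|w_i^T\varepsilon_i|_q^q\le C\sum_{i\in\G_k}(m_iL_i/N_k)^{q/2}=O_p\big\{(\bar m_k/N_k)^{q/2-1}\big\}=o_p(1).
\]
Apply Lyapunov's theorem along subsequences on which this ratio tends to zero almost surely. It shows that the conditional characteristic function of $w^T\varepsilon/\sigma_k$ converges in probability to that of $N(0,1)$. The $K$ sums are independent given $\T$, so their conditional characteristic functions multiply. Bounded convergence gives the joint limit $N(0,I_K)$.

It remains to show that $R_k/\sigma_k\to0$ in probability. By (\ref{size}), $\|w\|_1\le N_k^{1/2}\|w\|\le CJ^{1/2}$. Hence $R_k^2/\sigma_k^2\le CN_kJ^{-2r}$, which proves case (a).

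For case (b), it suffices by (\ref{decomp}) and (\ref{size}) to show that $\|w\|_1\le C$. We use the classical band-matrix argument (Demko, 1977; Zhou et al., 1998). The probability that some subject has no observation in some knot interval is at most $n(J+1)e^{-cm/J}$. This tends to zero because $n\le\sum_kN_k=o(J^{2r+1})$. Outside that event, consecutive times of a subject lie in the same or adjacent knot intervals, so $H_{ll'}=0$ for $|l-l'|\ge d+r$. In the series
\[
v=\frac1{c_2N_k}\sum_{s\ge0}\Big(I-\frac H{c_2N_k}\Big)^sB(t),
\]
the $s$th summand has at most $r+2s(d+r)$ nonzero entries and Euclidean norm at most $(1-c_1/c_2)^sS^{1/2}$. It follows that $\|v\|_1\le CJ^{1/2}/N_k$.

The entries of $X$ are nonnegative, and its column sums form the vector $X^T\mathbf 1=S^{-1/2}X^TX\mathbf 1$. Each row of $X^TX$ has fewer than $2r$ nonzero entries, all at most $CN_k$. Hence $\|Xv\|_1\le CN_kJ^{-1/2}\|v\|_1\le C$. Finally, each column of $V^{-1}$ has at most $2d+1$ nonzero entries, all bounded in absolute value by $1/C_1$. Therefore $\|w\|_1\le C$.
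\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1, 19--42.

de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. \emph{SIAM Journal on Numerical Analysis} 14, 616--619.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Liu, M., Yang, J., Liu, Y., Jia, B., Chen, Y.-F., Sun, L. and Ma, S. (2021). A fusion learning method to subgroup analysis of Alzheimer's disease. arXiv:2103.06363.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{Journal of Machine Learning Research} 16, 559--616.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{Journal of the American Statistical Association} 112, 410--423.

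Ma, S., Huang, J., Zhang, Z. and Liu, M. (2020). Exploration of heterogeneous treatment effects via concave fusion. \emph{International Journal of Biostatistics} 16. arXiv:1607.03717.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of Probability} 3, 829--839.

Panahi, A., Dubhashi, D., Johansson, F. D. and Bhattacharyya, C. (2017). Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. \emph{Proceedings of the 34th International Conference on Machine Learning}.

Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. \emph{Journal of the Royal Statistical Society, Series B} 83, 579--611.

Sun, D., Toh, K.-C. and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. \emph{Journal of Machine Learning Research} 22. arXiv:1810.02677.

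Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 52, 45--57.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Annals of Statistics} 38, 894--942.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statistical Science} 27, 576--593.

Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. \emph{Annals of Statistics} 26, 1760--1782.

Zhu, X. and Qu, A. (2018). Cluster analysis of longitudinal profiles with subgroups. \emph{Electronic Journal of Statistics} 12, 171--193.
\par}

\end{document}
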